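# The exact convergence rate of an affine-scaling algorithm for convex quadratic and analytic programming

Claude

*Autonomous unpublished manuscript*

The interior ellipsoid algorithm minimizes the objective over successive Dikin ellipsoids of a fixed radius $\beta<1$. We study its rate for linearly constrained programs with a convex real-analytic objective on $\mathbb R^n$, a bounded level set and no strictly positive optimal solution. Neither nondegeneracy nor strict complementarity is assumed. For $\beta\le1/\sqrt2$, the ratio of successive optimality gaps tends to the root $\rho$ of $\sum_j(1-\rho^{1/\nu_j})^2=\beta^2$, where $t^{1/\nu_j}$ is the order of magnitude of the largest value of $x_j$ among $t$-optimal points. In the same range, no other way of choosing points in the ellipsoids saves more than a bounded, instance-dependent number of iterations. This optimality can fail at every larger radius. For quadratic objectives the rate formula holds up to $\beta=2\sqrt2/3$, which is again sharp. For these objectives and every $\beta<1$, the primal limit is maximally complementary and the dual limit is the analytic center of the dual optimal face.

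*Key words:* Quadratic programming, convex programming, affine-scaling methods, rate of convergence, strict complementarity.

## 1. Introduction

For linear programming (LP), the asymptotic behavior of Dikin's affine-scaling method [3] is well understood. Barnes [1] estimated the rate under nondegeneracy, and Tseng and Luo [13] obtained the ratio $1-\beta/\sqrt n$ without it. Tsuchiya and Muramatsu [16] considered long steps going a fraction $\lambda\le\frac23$ of the way to the boundary. They showed that the asymptotic ratio is exactly $1-\lambda$, that the primal limit lies in the relative interior of the optimal face, and that the dual limit is an analytic center. The constant $\frac23$ is sharp for dual convergence [5] and for the direction of approach [15]. Dikin and Roos [4] treated unit radius for homogeneous programs.

Ye and Tse [18] extended the method to convex quadratic programming (CQP). Sun [11] proved that their iterates converge with ratio at most $1-\beta/\sqrt n$, and that the limit is nearly optimal when $\beta$ is small. Monteiro and Tsuchiya [6] then proved convergence to primal and dual optimal solutions for every $\beta<1$. For nonquadratic objectives, linear upper bounds are known for variants that minimize a quadratic model, under a similarity condition on the Hessians [7, 12].

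These results suggest two questions that, to our knowledge, have not been considered. What is the true rate? And since the method is greedy, could a far-sighted choice of points in the ellipsoids do better? The LP analysis does not answer them, because without strict complementarity the vanishing variables tend to zero at different speeds. We show that the radius is shared among these speeds according to a single equation.

The problem is

$$\text{(CP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0,$$

with feasible set $F\subset\mathbb R^n$ and optimal value $f^*$. The equality constraints may be absent. The following assumptions are in force throughout.

1. $f$ is convex and real-analytic on $\mathbb R^n$.
2. A point $x^0>0$ of $F$ is given, and $K\equiv\{x\in F\mid f(x)\le f(x^0)\}$ is bounded.
3. No optimal solution is strictly positive.

Assumption 1 covers convex polynomials, sums of exponentials and log-sum-exp functions. Assumption 3 serves to exclude finite termination.

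We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones, and $X=\operatorname{diag}(x)$. The relation $a\asymp a'$ means that $a/a'$ stays between two positive constants. Constants may depend on the problem, on $x^0$ and on $\beta$. For a feasible $x>0$ and a fixed $\beta\in(0,1)$, let

$$\mathcal E(x)=\{y\mid Ay=b,\ \|X^{-1}(y-x)\|\le\beta\}.$$

**Algorithm 1.1.** For $k=0,1,\dots$, let $x^{k+1}$ minimize $f$ over $\mathcal E(x^k)$.

For quadratic $f$ this is the algorithm of [18, 11]. Put $w^k=x^{k+1}-x^k$ and $d^k=-X_k^{-1}w^k$, so that $x_j^{k+1}=(1-d_j^k)x_j^k$. The Kuhn–Tucker conditions give

$$r^k\equiv\nabla f(x^{k+1})-A^{\mathrm T}p^k=\mu_kX_k^{-1}d^k,\qquad \mu_k>0,\qquad\|d^k\|=\beta. \tag{1.1}$$

Indeed, $\mu_k=0$ would make the positive point $x^{k+1}$ optimal. By convexity, every $y$ with $Ay=b$ satisfies

$$f(y)-f(x^{k+1})\ge\mu_k\sum_jd_j^k\Bigl(\frac{y_j}{x_j^k}-1+d_j^k\Bigr). \tag{1.2}$$

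The rate is expressed through the widths of the level sets. Let $\mathcal O=\{1,2,4,6,\dots\}$. We will see that there are *orders* $\nu_j\in\mathcal O\cup\{\infty\}$, not all infinite, such that

$$W_j(t)\equiv\max\{x_j\mid x\in F,\ f(x)\le f^*+t\}\asymp t^{1/\nu_j}\qquad(t\downarrow0), \tag{1.3}$$

where $1/\infty=0$. Define $\rho$ as the unique root in $(0,1)$ of

$$\sum_{j=1}^n\bigl(1-\rho^{1/\nu_j}\bigr)^2=\beta^2. \tag{1.4}$$

Let $N$, $J$ and $B$ be the sets of indices of order $1$, $2$ and $\infty$. For CQP they turn out to be the optimal tripartition: $B$ indexes the variables that are positive in some primal solution, $N$ the slacks that are positive in some dual solution, and $J$ the rest. Equation (1.4) then becomes

$$|N|(1-\rho)^2+|J|(1-\sqrt\rho)^2=\beta^2. \tag{1.5}$$

We always have $\rho\le1-\beta/\sqrt n$, with equality only if every order is 1.

## 2. Rate analysis of the algorithm

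Let $S$ be the dual optimal face, that is, the set of vectors $s=\nabla f(\bar x)-A^{\mathrm T}p\ge0$ with $s^{\mathrm T}\bar x=0$, where $\bar x$ is any optimal solution. Its analytic center is the point that maximizes the product of the coordinates not identically zero on $S$. We consider three properties of a run.

**(P)** $x^k$ converges to a point in the relative interior of the optimal set, and $x_j^k\asymp(f(x^k)-f^*)^{1/\nu_j}$ for all $j$.

**(D)** $r^k$ converges to the analytic center of $S$, whose support is $N$.

**(R)** $\dfrac{f(x^{k+1})-f^*}{f(x^k)-f^*}\to\rho$, and $\dfrac{x_j^{k+1}}{x_j^k}\to\rho^{1/\nu_j}$ for all $j$.

The results are, in outline:

(Theorem 1) If $\beta\le1/\sqrt2$, then (P), (D) and (R) hold.

(Theorem 2) If $\beta\le1/\sqrt2$, the greedy choice is optimal up to a bounded number of iterations. The constant is sharp.

(Theorem 3) For CQP, (P) and (D) hold for all $\beta<1$, and (R) holds for $\beta\le2\sqrt2/3$. The constant is sharp.

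We begin with five lemmas that are valid for every $\beta<1$.

**Lemma 1.** *For each subspace $E\subset\mathbb R^n$ there is a constant $C$ such that, for all $j$ and $k$,*

$$|w_j^k|\le C\bigl[\operatorname{dist}(w^k,E)+(x_j^k)^2\operatorname{dist}(r^k,E^\perp)/\mu_k\bigr].$$

**Proof.** Let the columns of $M$ be a basis of $E$, and put $\Pi=M(M^{\mathrm T}X_k^{-2}M)^{-1}M^{\mathrm T}X_k^{-2}$. These matrices are bounded uniformly over all positive diagonal $X_k$; see [17] or [11, Lemma 3]. Since $w^k=-X_k^2r^k/\mu_k$ and $\Pi X_k^2=X_k^2\Pi^{\mathrm T}$, we have

$$w^k=(I-\Pi)w^k-X_k^2\Pi^{\mathrm T}r^k/\mu_k.$$

Finally, $I-\Pi$ vanishes on $E$ and $\Pi^{\mathrm T}$ vanishes on $E^\perp$. □

A finite convex function that is affine along one line is affine, with the same slope, along every parallel line [9, Theorem 8.8]. Let $V$ be the subspace of such directions for $f$. Let $V_0$ consist of the $v\in V$ with slope zero and $Av=0$. Put

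$$h_k=f(x^k)-\lim_{i\to\infty}f(x^i).$$

The symbol $\varepsilon_k$ will stand for any quantity that is $O(h_k^c)$ for some $c>0$. The next lemma adapts Theorems 1 and 2 of [11]. It shows in particular that such quantities are summable.

**Lemma 2.** *There are constants $C$ and $\theta<1$ such that $0<h_{k+1}\le\theta h_k$ and $h_{k+1}/C\le\mu_k\le h_k/\beta^2$. The iterates converge to a point $x^*$, and $\|x^k-x^*\|=\varepsilon_k$.*

**Proof.** Let $D(x,y)=f(x)-f(y)-\nabla f(y)^{\mathrm T}(x-y)\ge0$. By (1.1), $-\nabla f(x^{k+1})^{\mathrm T}w^k=\beta^2\mu_k$, so

$$h_k-h_{k+1}=D(x^k,x^{k+1})+\beta^2\mu_k>0. \tag{2.1}$$

Suppose that $h_{k+1}/\mu_k\to\infty$ along a subsequence, on which we may assume $x^k\to y$. The ratios $y_j/x_j^k$ are bounded on this subsequence, so (1.2) gives $h_{k+1}=O(\mu_k)$, a contradiction. Hence $h_{k+1}\le C\mu_k\le C\beta^{-2}(h_k-h_{k+1})$, which proves the first assertion.

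The analytic function $D$ vanishes exactly when $x-y\in V$. By Łojasiewicz's inequality [2], the distance to the zero set of an analytic function is bounded, on a compact set, by a constant times a positive power of its absolute value. Thus (2.1) gives $\operatorname{dist}(w^k,V)=\varepsilon_k$. Because $Aw^k=0$ and $\nabla f(x^{k+1})^{\mathrm T}w^k=O(h_k)$, also $\operatorname{dist}(w^k,V_0)=\varepsilon_k$. Now $r^k\perp V_0$, so Lemma 1 yields

$$\|w^k\|=O(\operatorname{dist}(w^k,V_0)). \tag{2.2}$$

Summing a geometric series completes the proof. □

We do not yet know that $x^*$ is optimal. To describe $f$ near $x^*$, define

$$E_\nu=\{v\mid Av=0,\ f(x^*+tv)-f(x^*)=O(|t|^\nu)\text{ as }t\to0\},\qquad \nu=1,2,\dots$$

The function $g(v)=D(x^*+v,x^*)$ is convex and nonnegative. Hence each $E_\nu$ is a subspace, and $E_\nu=E_{\nu+1}$ for odd $\nu\ge3$. Moreover, $E_2$ has codimension at most one in $E_1=\ker A$, and $E_\nu=V_0$ for large $\nu$.

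Choose a basis $\{\xi^i\}$ of $\ker A$ that contains a basis of each $E_\nu$. For $\xi^i\notin V_0$, let $\kappa_i\in\mathcal O$ be the largest $\nu$ with $\xi^i\in E_\nu$. For $v\in\ker A$, let $z(v)$ be the vector of its coordinates along these $\xi^i$. Then $f(x^*+v)-f(x^*)=\varphi(z(v))$ for a convex analytic function $\varphi$. Put

$$|z|_*=\sum_i|z_i|^{\kappa_i},\qquad T_tz=(t^{1/\kappa_i}z_i)_i.$$

The following is a version of Schulz's normal form for convex functions of finite type [10].

**Lemma 3.** *There are a polynomial $P$ with $P(T_tz)=tP(z)$ and a number $c>0$ such that, uniformly for bounded $z$ as $t\downarrow0$,*

$$\varphi(T_tz)=tP(z)+O(t^{1+c}),\qquad(\partial_i\varphi)(T_tz)=O(t^{1-1/\kappa_i}). \tag{2.3}$$

*The polynomial $P$ does not vanish identically on any segment of positive length.*

**Proof.** If $z$ has $l$ coordinates, then near zero

$$0\le g\Bigl(\sum z_i\xi^i\Bigr)\le\frac1l\sum g(lz_i\xi^i)=O(|z|_*).$$

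The linear part of $\varphi$ involves only a coordinate with $\kappa_i=1$. Thus $\varphi(z)=O(|z|_*)$, and every monomial $z^\alpha$ in its Taylor series has weight $\sum\alpha_i/\kappa_i\ge1$. Taking $P$ to be the sum of the terms of weight one gives (2.3). As a limit of convex functions, $P$ is convex.

Write $P=\gamma z_1+P_0(z')$, where $z_1$ is the coordinate with $\kappa_1=1$ and $\gamma\ne0$. The first term is omitted if there is no such coordinate. We have $P_0\ge0$, and the zero set of $P_0$ is convex and contains $0$. Since $P_0$ is a polynomial, this set is a subspace. It is invariant under $T_t$, so it is spanned by vectors whose nonzero coordinates share one value $\kappa$ of $\kappa_i$. A nonzero vector of this kind would satisfy $\varphi(tz)=o(t^\kappa)$. Then $\sum z_i\xi^i\in E_{\kappa+1}$, contrary to the choice of the basis. Hence $P_0(z')\asymp|z'|_*$.

If $P$ vanishes on a segment, it vanishes on the whole line. There $P_0$ is affine and nonnegative, hence constant. This forces both $z'$ and $z_1$ to be constant on the line, which is absurd. □

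For $\nu\in\mathcal O\cup\{0\}$, let $\nu'$ be the next element of $\mathcal O$.

**Lemma 4.** *There are $\nu_j\in\mathcal O\cup\{\infty\}$, not all infinite, with $x_j^k\asymp h_k^{1/\nu_j}$. Moreover, $h_{k+1}\asymp h_k\asymp\mu_k$, and $d_j^k=\varepsilon_k$ whenever $\nu_j=\infty$.*

**Proof.** Let $z^k=z(x^k-x^*)$ and $\sigma_k=|z^k|_*$.

*Claim 1.* $\sigma_k=O(h_k)$.

*Proof of Claim 1.* By Lemma 2 we can choose $\bar\theta\in(\theta,1)$ with $\sigma_k=o(\bar\theta^k)$. Suppose that $h_k/\sigma_k\to0$ and $\sigma_{k+1}\le\bar\theta\sigma_k$ along a subsequence. On a further subsequence, $T_{1/\sigma_k}z^k$ and $T_{1/\sigma_k}z^{k+1}$ converge to two distinct points. On the segment $[x^k,x^{k+1}]$ we have $0<f-f(x^*)\le h_k$. By (2.3), $P$ vanishes between the two limits, contradicting Lemma 3.

So there is an $M$ such that $\sigma_k\ge Mh_k$ implies $\sigma_{k+1}>\bar\theta\sigma_k\ge Mh_{k+1}$. If $\sigma_k\ge Mh_k$ held once, it would hold from then on, and $\sigma_k/\bar\theta^k$ would increase. This is impossible, and the claim follows.

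Claim 1 and (2.3) give, for $\nu\in\mathcal O\cup\{0\}$,

$$\operatorname{dist}(x^k-x^*,E_{\nu'})=O(h_k^{1/\nu}),\qquad\operatorname{dist}(r^k,E_{\nu'}^\perp)=O(h_{k+1}^{1-1/\nu'}), \tag{2.4}$$

where $h_k^{1/0}$ is read as $0$. Since $h_{k+1}=O(\mu_k)$, Lemma 1 with $E=E_{\nu'}$ yields

$$|d_j^k|\le C\Bigl(\frac{h_k^{1/\nu}}{x_j^k}+\frac{x_j^k}{h_{k+1}^{1/\nu'}}\Bigr). \tag{2.5}$$

In words, a variable lying well between two consecutive scales hardly moves.

*Claim 2.* If $\nu=0$, or if $x_j^k/h_k^{1/\nu}$ is unbounded, then $x_j^k/h_k^{1/\nu'}$ is bounded away from zero.

*Proof of Claim 2.* Choose $\eta>0$ with $1-2C\eta\ge\theta^{1/\nu'}$, and a large $k$ with $h_k^{1/\nu}\le\eta x_j^k$. If $x_j^k\le\eta h_{k+1}^{1/\nu'}$, then (2.5) gives $x_j^{k+1}\ge\theta^{1/\nu'}x_j^k$, so the ratio $x_j/h^{1/\nu'}$ does not decrease. Otherwise the new ratio is at least $(1-\beta)\eta$. In both cases $h_{k+1}^{1/\nu}\le\eta x_j^{k+1}$, in the second because $k$ is large. The claim follows by induction.

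If $x_j^*>0$, put $\nu_j=\infty$; then $d_j^k=\varepsilon_k$ by Lemma 2. If $x_j^*=0$, let $\nu_j$ be the least $\nu\in\mathcal O$ with $x_j^k=O(h_k^{1/\nu})$, which exists by Lemma 2. Claim 2 supplies the matching lower bound. Since $\|d^k\|=\beta$, some $\nu_j$ is finite. For this $j$, the inequality $x_j^{k+1}\ge(1-\beta)x_j^k$ gives $h_{k+1}\asymp h_k$. Lemma 2 then gives $\mu_k\asymp h_k$. □

From now on, $\nu_j$, $N$, $J$, $B$ and $\rho$ refer to the numbers supplied by Lemma 4. These might a priori depend on the run, so the proofs of Theorems 1 and 3 must verify (1.3).

Sun's bound comes from moving along a straight line toward a cluster point. The next lemma uses a curve that contracts each scale at its own speed.

**Lemma 5.** $h_{k+1}\le(\rho+\varepsilon_k)h_k$.

**Proof.** For $\nu\in\mathcal O$, let

$$H_\nu=\{v\in E_\nu\mid v_j=0\text{ whenever }\nu_j<\nu\}.$$

These subspaces decrease from $H_1=\ker A$ and are eventually equal to a subspace $H_\infty\subset V_0$. Decompose orthogonally

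$$x^k-x^*=\sum_{\nu\in\mathcal O}u^{k,\nu}+u^{k,\infty},\qquad u^{k,\nu}\in H_\nu\cap H_{\nu'}^\perp,\quad u^{k,\infty}\in H_\infty.$$

The distance to an intersection of fixed subspaces is at most a constant times the sum of the distances to them. So (2.4) and Lemma 4 give the first of the following estimates, in which $\nu$ is finite:

$$\|u^{k,\nu}\|=O(h_k^{1/\nu}),\qquad\frac{u_j^{k,\nu}}{x_j^k}=\begin{cases}1+\varepsilon_k,&\nu=\nu_j,\\ \varepsilon_k,&\nu\ne\nu_j.\end{cases} \tag{2.6}$$

For the second, note that $u_j^{k,\nu}=0$ if $\nu>\nu_j$, while the first estimate applies if $\nu<\nu_j$. The case $\nu=\nu_j$ follows by subtraction. In the same way, $z_i(u^{k,\nu})$ equals $z_i^k+\varepsilon_kh_k^{1/\kappa_i}$ if $\nu=\kappa_i$, and $\varepsilon_kh_k^{1/\kappa_i}$ otherwise.

For $0<t\le1$, put

$$y(t)=x^k-\sum_{\nu\in\mathcal O}(1-t^{1/\nu})u^{k,\nu}.$$

Then $Ay(t)=b$ and, uniformly in $t$,

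$$y_j(t)/x_j^k=t^{1/\nu_j}+\varepsilon_k,\qquad z_i(y(t)-x^*)=t^{1/\kappa_i}z_i^k+\varepsilon_kh_k^{1/\kappa_i}.$$

By (2.3) and Claim 1 above, $f(y(t))-f(x^*)=(t+\varepsilon_k)h_k$. The left side of (1.4) has a negative derivative at $\rho$. Hence, for large $k$, $y(t)\in\mathcal E(x^k)$ for some $t=\rho+\varepsilon_k$. Comparing $y(t)$ with the minimizer $x^{k+1}$ proves the lemma. □

The reverse inequality rests on a supporting hyperplane to the Dikin ellipsoid in logarithmic coordinates.

**Lemma 6.** *Let $\delta\ge0$ and $\|\delta\|=\beta\le1/\sqrt2$. If $\|d\|\le\beta$ and $d\ne\delta$, then*

$$\Gamma(d)\equiv\sum_j\delta_j(1-\delta_j)\log\frac{1-d_j}{1-\delta_j}>0.$$

**Proof.** Let $d$ minimize $\Gamma$ over the ball. Since $\nabla\Gamma\neq0$, we have $\|d\|=\beta$ and $\delta_j(1-\delta_j)=\lambda d_j(1-d_j)$ for all $j$, with $\lambda>0$. In particular $d\ge0$. It suffices to show that these relations force $d=\delta$.

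Suppose not. Exchanging $d$ and $\delta$ if necessary, assume $\lambda\ge1$. With $s=d+\delta$,

$$(\lambda-1)d_j(1-d_j)=(\delta_j-d_j)(1-s_j). \tag{2.7}$$

Take $i$ with $d_i>\delta_i$, so that $s_i\ge1$. In this proof a prime denotes deletion of the $i$th coordinate. The inequality $v_i+\|v'\|\le\sqrt2\|v\|$ gives

$$\|d'\|\le1-d_i,\qquad\|\delta'\|\le1-\delta_i,\qquad\|s'\|<2-s_i\le1.$$

If $\lambda=1$, then (2.7) gives $d'=\delta'$, which contradicts $\|d\|=\|\delta\|$. So $\lambda>1$ and $s_i>1$. For $j\ne i$,

$$0<\frac{1-d_j}{1-s_j}=1+\frac{\delta_j}{1-s_j}\le1+\frac{1-\delta_i}{s_i-1}=\frac{d_i}{s_i-1}.$$

Therefore (2.7) yields

$$\|\delta'-d'\|\le(\lambda-1)(1-d_i)\frac{d_i}{s_i-1}=d_i-\delta_i.$$

It follows that $0=s^{\mathrm T}(d-\delta)\ge(s_i-\|s'\|)(d_i-\delta_i)>0$, a contradiction. □

To identify the limits, let $\hat S$ be the affine set of vectors $\nabla f(x^*)-A^{\mathrm T}p$ that vanish outside $N$. By (1.1) and Lemma 4, $\{r^k\}$ is bounded and its cluster points lie in $\hat S$. Also,

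$$s^{\mathrm T}y=\nabla f(x^*)^{\mathrm T}(y-x^*)\le f(y)-f(x^*)\qquad(s\in\hat S,\ y\in F). \tag{2.8}$$

**Lemma 7.** *Suppose that $x^*$ is optimal and (1.3) holds. Then (P) holds and $S\subset\hat S$. If in addition $N$ is empty, or $d_N^k-\lambda_ke\to0$ with $\liminf\lambda_k>0$, then (D) holds.*

**Proof.** Let $y$ be optimal. By (1.3), $y_j=0$ whenever $x_j^*=0$. Since $f$ is constant on $[x^*,y]$, we have $y-x^*\in V_0$. Thus $x^*-t(y-x^*)$ is optimal for small $t>0$. Together with Lemma 4, this proves (P).

Relation (2.8) also holds for $s\in S$. It gives $s_jx_j^k\le h_k$, so $s_j=0$ outside $N$. Thus $S\subset\hat S$.

If $N$ is empty, (D) is now clear. Otherwise, let $r^k\to\bar s$ and $\lambda_k\to\lambda>0$ along a subsequence. By (1.1) and Lemma 4, $\bar s_N>0$, so $\bar s\in S$. Moreover, $x_j^k/\mu_k\to\lambda/\bar s_j$ for $j\in N$. For $s\in S$, divide the identity $(s-\bar s)^{\mathrm T}x^k=0$ by $\mu_k$ and pass to the limit. This gives $\sum_Ns_j/\bar s_j=|N|$. By the arithmetic–geometric mean inequality, $\bar s$ is the unique maximizer of $\prod_Ns_j$ on $S$. □

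**Theorem 1.** *Orders satisfying (1.3) exist. If $\beta\le1/\sqrt2$, then (P), (D) and (R) hold, and $(f(x^k)-f^*)/\rho^k$ has a finite positive limit.*

**Proof.** Fix $\beta\le1/\sqrt2$. Put $\delta_j=1-\rho^{1/\nu_j}$, $\pi_j=\delta_j(1-\delta_j)$ and $\alpha=\sum\pi_j/\nu_j>0$. Then $\|\delta\|=\beta$. By Lemmas 6 and 4,

$$0\le\sum_{i<k}\Gamma(d^i)=\sum_j\pi_j\log\frac{x_j^k}{x_j^0\rho^{k/\nu_j}}=\alpha\log\frac{h_k}{\rho^k}+O(1). \tag{2.9}$$

Thus $\log(h_k/\rho^k)$ is bounded below. By Lemma 5, its increments are bounded above by a summable sequence. It therefore converges. Consequently $\sum\Gamma(d^i)<\infty$, and Lemma 6 gives $d^k\to\delta$.

For large $k$, inequality (1.2) now gives, uniformly for $y\in K$,

$$f(y)-f(x^{k+1})\ge\mu_k\Bigl(\sum_{j\notin B}\frac{\delta_jy_j}{2x_j^k}-C\Bigr).$$

Dropping the sum and letting $k\to\infty$ shows that $x^*$ is optimal. If $f(y)\le f^*+h_k$, the same inequality gives $y_j=O(x_j^k)$ for $j\notin B$. This bound holds on $B$ as well, since $K$ is bounded. Hence

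$$x_j^k\le W_j(h_k)=O(x_j^k).$$

As $W_j$ is monotone and $h_{k+1}\asymp h_k$, we obtain (1.3). Property (R) follows from the limits already found, and Lemma 7 gives (P) and (D). □

We turn to the second question. Call $\{y^k\}$ *admissible* if $y^0=x^0$ and $y^{k+1}\in\mathcal E(y^k)$ for all $k$. Lower bounds for such sequences in terms of Riemannian distance are due to Nesterov and Todd [8]. Converting distance into a number of steps loses a factor that depends on $\beta$. Lemma 6 avoids this loss.

**Theorem 2.** *If $\beta\le1/\sqrt2$, there is an integer $k_0$, depending only on the problem, $x^0$ and $\beta$, such that every admissible sequence satisfies*

$$f(x^{k+k_0})\le f(y^k)\qquad\text{for all }k.$$

*For each $\beta\in(1/\sqrt2,1)$, there is a linear program in two variables on which an admissible sequence has a strictly better linear rate than Algorithm 1.1.*

**Proof.** Let $t=f(y^k)-f^*>0$. We may assume that $t\le h_0$, so that $y_j^k\le W_j(t)\le Ct^{1/\nu_j}$. Apply Lemma 6 to the steps of $\{y^k\}$, as in (2.9):

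$$0\le\sum_j\pi_j\log\frac{y_j^k}{x_j^0\rho^{k/\nu_j}}\le\alpha\log\frac t{\rho^k}+C'.$$

Here $C'$ depends neither on $k$ nor on the sequence. Thus $t\ge\exp(-C'/\alpha)\rho^k$, whereas $h_k=O(\rho^k)$. This proves the first assertion.

For the second, minimize $x_1+x_2$ over $x\ge0$ from $x^0=e$. The algorithm gives $x^k=(1-\beta/\sqrt2)^ke$. For any $d\in\mathbb R^2$ with $\|d\|=\beta$,

$$(1-d_1)(1-d_2)=\tfrac12\bigl[(d_1+d_2-1)^2+1-\beta^2\bigr]. \tag{2.10}$$

If $\beta>1/\sqrt2$, we can choose such a $d$ with $d_1+d_2=1$. Use the scaled steps $(d_1,d_2)$ and $(d_2,d_1)$ alternately. Every two steps multiply both variables by

$$\tfrac12(1-\beta^2)=(1-\beta/\sqrt2)^2-(\beta-1/\sqrt2)^2<(1-\beta/\sqrt2)^2.\qquad\square$$

Beyond $1/\sqrt2$, a proof of (R) must therefore use more than the length of the steps. For CQP we apply Tsuchiya's local Karmarkar potential [14] to $N$ and $J$ separately, and then study how the two classes share the radius. Inequalities like the next one underlie [4, 6, 16]. We prove the form that is needed here.

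**Lemma 8.** *Let $d\in\mathbb R^{l+1}$ satisfy $\|d\|<1$ and $e^{\mathrm T}d>\|d\|^2$. Put*

$$m(d)=\frac{\|d\|^2}{e^{\mathrm T}d},\qquad\Lambda(d)=\sum_j\log\frac{1-d_j}{1-m(d)}.$$

*If $d$ is a multiple of $e$, then $\Lambda(d)=0$. Otherwise $\Lambda(d)>0$, except possibly when $l=1$, $d>0$ and $\|d\|^2>8/9$.*

**Proof.** The first statement is clear. For the second, write $m=m(d)$ and define $a>t$ by

$$a+lt=e^{\mathrm T}d,\qquad a^2+lt^2=\|d\|^2.$$

The Cauchy–Schwarz inequality gives $d_j\le a<1$. Let $H$ be the quadratic interpolating $\log(1-x)$ at the nodes $t,t,a$. Since the third derivative of $\log(1-x)$ is negative, $\log(1-x)\ge H(x)$ for $x\le a$. Hence

$$\sum\log(1-d_j)\ge\sum H(d_j)=\log(1-a)+l\log(1-t).$$

We may thus assume that $d=(a,t,\dots,t)$. For $l=1$ this is only a reordering.

We have $a-m=lt(a-t)/(a+lt)$. If $t\le0$, then $t<a\le m$, and so $\Lambda>0$. Let $t>0$, and put

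$$y=\sqrt{\frac{1-a}{1-m}}\in(0,1),\qquad R=\frac{ay^2}{t}.$$

From $a(a-m)=lt(m-t)$ we obtain

$$\exp\Lambda=y^2\Bigl(1+\frac{a(1-y^2)}{lt}\Bigr)^l. \tag{2.11}$$

By Bernoulli's inequality this is at least $y^2+R(1-y^2)$. So we are done if $R>1$.

Let $l=1$. Then $R>1$ is equivalent to $a+t>a^2+at+t^2$, that is, to $(a+t-1)^2<1-\|d\|^2$. This holds if $\|d\|^2\le8/9$, because then $\|d\|^2<a+t<4/3$.

Now let $l\ge2$ and $R\le1$. The expression $m=t\|d\|^2/(\|d\|^2-a(a-t))$ decreases in $\|d\|^2$, so $m>t/(1-a^2+at)$. This gives

$$0\ge R-1>\frac{a-t}{1+a-t}\cdot\frac{1-a^2-t}{t}.$$

Hence $2t^2<1-a^2<t$. It follows that $t<\frac12$, $a>1-t$ and $R>\frac12+t$. In particular $aR>\frac12$, and

$$\frac{ay(1+y)}t=R+\sqrt{\frac{aR}t}>\frac12+t+\frac1{\sqrt{2t}}\ge2.$$

Take the square root of (2.11) and use Bernoulli's inequality with exponent $l/2$:

$$\exp(\Lambda/2)\ge y+(1-y)\frac{ay(1+y)}{2t}>1.\qquad\square$$

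**Theorem 3.** *Let $f$ be convex quadratic and $0<\beta<1$.*

(a) *Every order is $1$, $2$ or $\infty$. Properties (P) and (D) hold, and $\limsup h_{k+1}/h_k\le\rho$, where $\rho$ solves (1.5).*

(b) *Property (R) holds if $\beta\le2\sqrt2/3$. It also holds if neither $N$ nor $J$ has exactly two elements.*

(c) *For each $\beta>2\sqrt2/3$, property (R) fails for some run with $|N|=2$, and for some run with $|J|=2$.*

**Proof.** Let $Q$ be the Hessian. Here $E_4=V_0\subset\ker Q$, so (2.2) and (2.4) give $\|x^k-x^*\|=O(h_k^{1/2})$. Thus $\nu_j\in\{1,2,\infty\}$ and $H_4=H_\infty$. In the decomposition of Lemma 5, write $u^k=u^{k,1}$ and $v^k=u^{k,2}$, and put

$$\gamma_k=\nabla f(x^*)^{\mathrm T}u^k,\qquad\tau_k=\bigl((v^k)^{\mathrm T}Qv^k\bigr)^{1/2}.$$

Both $\gamma_k$ and $\tau_k^2$ are $O(h_k)$, and

$$h_k=\gamma_k+\tfrac12\tau_k^2+O(h_k^{3/2}). \tag{2.12}$$

For $i=k,k+1$, the definition of $r^k$ gives

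$$(r^k)^{\mathrm T}u^i=\gamma_i+O(h_k^{3/2}),\qquad(r^k)^{\mathrm T}v^i=(v^{k+1})^{\mathrm T}Qv^i+O(h_k^{3/2}).$$

Evaluate the left sides by (1.1) and (2.6), and use $(v^{k+1})^{\mathrm T}Qv^k\le\tau_k\tau_{k+1}$. The result is

$$\begin{aligned}\frac{\gamma_k}{\mu_k}&=\sum_Nd_j^k+\varepsilon_k,&\qquad\frac{\gamma_{k+1}}{\mu_k}&=\sum_Nd_j^k(1-d_j^k)+\varepsilon_k,\\ \frac{\tau_k\tau_{k+1}}{\mu_k}&\ge\sum_Jd_j^k+\varepsilon_k,&\frac{\tau_{k+1}^2}{\mu_k}&=\sum_Jd_j^k(1-d_j^k)+\varepsilon_k.\end{aligned} \tag{2.13}$$

Let $I$ be one of $N$ and $J$, assumed nonempty. Put $g_k=\gamma_k$ if $I=N$, and $g_k=\tau_k$ if $I=J$. Below, $k$ is always large.

*Claim 1.* The sequence $d_I^k$ stays in a compact subset of the domain of $\Lambda$ and has a strictly positive cluster point. If $|I|\ne2$ or $\beta^2\le8/9$, then, with $m_k=m(d_I^k)$,

$$d_I^k-m_ke\to0,\qquad g_{k+1}/g_k=1-m_k+o(1). \tag{2.14}$$

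*Proof of Claim 1.* By (2.13),

$$\gamma_k-\gamma_{k+1}=\mu_k(\|d_N^k\|^2+\varepsilon_k),\qquad\tau_k^2-\tau_{k+1}^2\ge2\tau_{k+1}(\tau_k-\tau_{k+1})\ge2\mu_k(\|d_J^k\|^2+\varepsilon_k).$$

By Lemmas 2 and 4, there is a fixed $L$ such that $x_j^{k+L}\le x_j^k/2$ for $j\in I$. So $\|d_I^i\|\ge1/(2L)$ for some $i\in[k,k+L)$. Summing the displayed relations from $k$ to infinity, we find that $\gamma_k\asymp h_k$ if $I=N$, and $\tau_k^2\asymp h_k$ if $I=J$. By (2.13), $e^{\mathrm T}d_I^k-\|d_I^k\|^2$ is then bounded below by a positive constant. This gives the compactness, and also

$$g_{k+1}/g_k\le1-m_k+\varepsilon_k.$$

The potential $\Phi_k=|I|\log g_k-\sum_I\log x_j^k$ is therefore bounded and satisfies

$$\Phi_{k+1}-\Phi_k\le-\Lambda(d_I^k)+\varepsilon_k.$$

Hence some cluster point of $d_I^k$ has $\Lambda\le0$. By Lemma 8, this point is strictly positive. Under the additional hypothesis we have $\Lambda(d_I^k)\ge0$, so $\Phi_k$ converges and $\Lambda(d_I^k)\to0$. Lemma 8 gives the first part of (2.14). The second follows from $\Phi_{k+1}-\Phi_k\to0$.

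*Claim 2.* Part (a) holds.

*Proof of Claim 2.* By Claim 1, $r^k$ has a cluster point $\bar s\in\hat S$ with $\bar s_N>0$. If $N$ is empty, take $\bar s=0$. By (2.8), $x^*$ is optimal.

Let $y\in F$ and $f(y)\le f^*+h_k$. Then $y_j=O(x_j^k)$ on $N$ by (2.8), and on $B$ because $K$ is bounded. So (1.2) gives $\sum_Jd_j^ky_j/x_j^k\le C$. Along a subsequence on which $d_J^k$ has a positive limit, it follows that $W_j(h_k)\asymp x_j^k\asymp h_k^{1/\nu_j}$ for all $j$. The $\nu_j$ must therefore be the orders whose existence was proved in Theorem 1.

Lemma 5 now gives the upper bound, and Lemma 7 gives (P). If $|N|\ne2$, then (D) follows from (2.14) and Lemma 7. Let $|N|=2$. If $\hat S$ is a single point, (D) is immediate. Otherwise, by (2.8), a nonzero vector supported on $N$ is orthogonal to every $x^k$. Then $x_N^k$ stays on one ray, the two components of $d_N^k$ are equal, and Lemma 7 applies again.

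*Claim 3.* Part (b) holds.

*Proof of Claim 3.* Recall that $d_B^k\to0$. If only one class $I$ is nonempty, then $m_k\to\beta/\sqrt{|I|}$, and (R) follows from (2.12)–(2.14).

Otherwise, let $\lambda_k$ and $\eta_k$ be the values of $m_k$ for $N$ and $J$. Both are bounded away from zero, and $|N|\lambda_k^2+|J|\eta_k^2\to\beta^2$. Define $\eta=\eta(\lambda)>0$ by $|N|\lambda^2+|J|\eta^2=\beta^2$, and put

$$\zeta_k=\log\frac{|J|\gamma_k}{|N|\tau_k^2},\qquad G_0(\lambda)=\log\frac{\lambda(1-\eta)}\eta,\qquad G_1(\lambda)=\log\frac{\lambda(1-\lambda)}{\eta(1-\eta)}.$$

By (2.13) and (2.14),

$$\zeta_k=G_0(\lambda_k)+o(1),\qquad\zeta_{k+1}=G_1(\lambda_k)+o(1).$$

At $\lambda=1-\rho$ we have $\eta=1-\sqrt\rho$, so $G_0$ and $G_1$ take a common value $\zeta^*$ there.

Let $\omega=|N|\lambda^2/(|J|\eta^2)$. Then $\lambda\,d\eta/d\lambda=-\omega\eta$, and $1+\omega\ge1/(1-\lambda^2)$. Differentiation gives

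$$\lambda(G_0'-G_1')=\frac\lambda{1-\lambda}+\frac{2\omega\eta}{1-\eta}>0,\qquad\lambda(G_0'+G_1')=2(1+\omega)-\frac\lambda{1-\lambda}>0.$$

Take a compact subinterval of $(0,\beta/\sqrt{|N|})$ that contains $1-\rho$ and all $\lambda_k$ with $k$ large. On it, $G_0'>0$ and $|G_1'|\le\vartheta G_0'$ for some $\vartheta<1$. Hence

$$|\zeta_{k+1}-\zeta^*|\le\vartheta|\zeta_k-\zeta^*|+o(1).$$

Thus $\zeta_k\to\zeta^*$, $\lambda_k\to1-\rho$ and $\eta_k\to1-\sqrt\rho$. By (2.14), both $\gamma_{k+1}/\gamma_k$ and $\tau_{k+1}^2/\tau_k^2$ tend to $\rho$. Now (2.12) and (2.14) give (R).

It remains to prove (c). Minimize $x_1+x_2$ over $x\ge0$, so that $d^k=\beta x^k/\|x^k\|$. Put $\chi=\sqrt{1-\beta^2}$. For $\beta>2\sqrt2/3$ we have $\beta<1+\chi<\sqrt2\beta$. We can therefore choose $x^0>0$ with $e^{\mathrm T}d^0=1+\chi$, and then $x_1^0\ne x_2^0$.

The first step multiplies $x_1+x_2$ by $1-\beta^2/(1+\chi)=\chi$. By (2.10), it multiplies $x_1x_2$ by $\chi^2$. Since $d_1^0\ne d_2^0$, this means that $x^1=\chi(x_2^0,x_1^0)$, and the pattern repeats. The gap ratio is thus always $\chi$, which is smaller than $\rho=1-\beta/\sqrt2$. The objective $(x_1+x_2)^2$ produces the same iterates and gives the example with $|J|=2$. □

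**Remark.** At $\beta=2\sqrt2/3$, the symmetric step in this example is $d=(\frac23,\frac23)$. The oscillation is the fixed-radius counterpart of the two-thirds phenomenon of [5, 15].

## 3. Conclusions and final remarks

Under Assumptions 1–3, and within the ranges of Theorems 1 and 3(b), the asymptotic rate of the interior ellipsoid algorithm depends only on the radius and on the orders of the variables. For CQP it depends only on $\beta$, $|N|$ and $|J|$. The three limits $\rho$, $\sqrt\rho$ and $1$ of $x_j^{k+1}/x_j^k$ then reveal the optimal tripartition from the primal iterates alone. For a given number of vanishing variables, a failure of strict complementarity makes the objective values converge faster.

Two radii play different roles. Up to $1/\sqrt2$, looking ahead cannot improve the rate. For CQP with a radius between $1/\sqrt2$ and $2\sqrt2/3$, the greedy method still obeys (1.5), although other admissible sequences may be faster. Above $2\sqrt2/3$, the greedy method itself may oscillate, but only if $N$ or $J$ has exactly two elements.

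All of these statements are asymptotic. We have not bounded $k_0$ in terms of the input length, and no complexity bound follows. For nonquadratic $f$, the analysis also assumes exact minimization over each ellipsoid. We do not know whether (R) holds for all convex analytic objectives up to $2\sqrt2/3$. The proof of Theorem 3 uses the separation of the two scales in (2.12), whereas for higher orders the polynomial $P$ may couple different scales.
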